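# A Short Proof of Generalized Lagrangian Strong Duality in Set-valued Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Chai, Liu and Wang showed that a nonconvex set-valued vector optimization problem and its generalized augmented Lagrangian dual have the same weak optimal values when the perturbation map is abstract subdifferentiable at 0. We give a short, self-contained proof of this theorem and its converse, assuming of the coupling function only that it vanishes at the zero perturbation. The proof rests on one fact, obtained from a single real infimum: every point is comparable with some point of a given weak infimum. Under their valley-at-zero condition and their further local, boundedness, continuity and compactness assumptions, we also recover their results on the existence of subgradients, exact penalization and sub-optimal paths.

**Keywords** Set-valued vector optimization; abstract subdifferential; strong duality; weak infimum; antichain

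**2000 MR Subject Classification** 90C29; 90C46

## 1 Introduction

Augmented Lagrangians can close the duality gap of a nonconvex problem. Rockafellar and Wets [10] developed the scalar theory for convex augmenting functions. Burachik and Rubinov [2] and Burachik, Iusem and Melo [1] treated more general couplings through abstract convexity. For vector problems, Nieuwenhuis [9] and Tanino [11, 12] built a duality theory on the weak infimum and supremum of a set, which Huy and Kim [7] combined with augmented Lagrangians. Chai, Liu and Wang [3] then allowed a general vector-valued coupling. Their main duality theorem ([3], Theorem 3.2) states that abstract subdifferentiability of the perturbation map at 0 implies strong duality with dual attainment.

The proof in [3] draws, directly or through weak duality, on six parts of a lemma quoted from [12] and on an interchange rule quoted from [7]. Among these facts is the partition of the space into a weak infimum, the points above it and the points below it. Hernández, Löhne, Rodríguez-Marín and Tammer ([6], Theorem 3.7) proved the analogous theorem for a linear coupling, using that partition and the complete lattice of self-infimal sets from [8]. Dinh and Long ([4], Proposition 2.3(i)) record that if two sets both induce such a partition and one contains the other, then they are equal.

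In the present paper we show that one elementary fact is enough: every point is comparable with some point of a given weak infimum. Subdifferentiability places the primal infimum inside the dual supremum. Since distinct points of a supremum are incomparable by definition, there is no room for a further point. The argument needs no lattice, no property of suprema beyond their definition, and no separate case for infinite optimal values. It quotes no earlier result.

The ingredients have precedents. The comparability fact is the covering half of the Nieuwenhuis–Tanino partition. We prove it by moving along a line, the device behind the Gerstewitz functional [5]. Our closing step is a one-sided form of the principle in [4]. What we contribute is the reduction of the whole theorem to this fact. The supplementary Theorems 2.4, 3.4 and 4.1 streamline arguments from [1, 3, 7].

Section 2 sets up the primal-dual scheme and proves the comparability lemma. Section 3 treats duality and exact penalty representation, and Section 4 treats sub-optimal paths. **The complete proof of the main theorem consists of Lemma 2.1, Proposition 2.2 and Theorem 3.2.**

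## 2 Preliminaries

Let $\overline{R^m}=R^m\cup\{\pm\infty\}$ and $e=(1,\dots,1)$. For $a,b\in R^m$, write $a<b$ if $b-a\in\operatorname{int}R^m_+$, and $a\le b$ if $b-a\in R^m_+$. Extend these orders by $-\infty<a<+\infty$ and $-\infty<+\infty$. Translation by a finite vector fixes $\pm\infty$. Two points $a,b$ are *comparable* if $a<b$, $a=b$ or $b<a$. For $M\subset\overline{R^m}$, put

$$A(M)=\{b\in\overline{R^m}\mid a<b\text{ for some }a\in M\},\qquad B(M)=\{b\in\overline{R^m}\mid b<a\text{ for some }a\in M\},$$

and abbreviate $A(\{p\})$, $B(\{p\})$ to $A(p)$, $B(p)$.

**Definition 2.1** ([12]). *For $M\subset\overline{R^m}$,*

$$\inf M=\{p\in\overline{R^m}\mid p\notin A(M),\ A(p)\subset A(M)\},\qquad \min M=M\setminus A(M),$$

$$\sup M=\{s\in\overline{R^m}\mid s\notin B(M),\ B(s)\subset B(M)\},\qquad \max M=M\setminus B(M).$$

By definition, $\inf M$ depends only on $A(M)$, and $\min M\subset\inf M$, $\max M\subset\sup M$. The infimum or supremum of a family of sets means that of its union.

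**Lemma 2.1.** *Let $M\subset\overline{R^m}$.*

*(i) Every $q\in\overline{R^m}$ is comparable with some point of $\inf M$.*

*(ii) Every $a\in M$ equals or lies above some point of $\inf M$, and $A(\inf M)=A(M)$.*

*Proof.* (i) Choose an extended line through $q$ of the form $\ell(t)=q_0+te$, with $q_0\in R^m$ and $\ell(\pm\infty)=\pm\infty$. Any two of its points are comparable. For each $a\in\overline{R^m}$, the sets $\{t\mid a<\ell(t)\}$ and $\{t\mid \ell(t)<a\}$ are open in $[-\infty,+\infty]$.

Let $\tau\in[-\infty,+\infty]$ be the greatest lower bound of $T=\{t\mid \ell(t)\in A(M)\}$, and put $p=\ell(\tau)$. If $a<p$ for some $a\in M$, then $a<\ell(t)$ for some $t<\tau$, contrary to the choice of $\tau$. Thus $p\notin A(M)$. If $p<b$, then $\tau<+\infty$ and $\ell(t)<b$ for some $t\in T$ near $\tau$, so $b\in A(M)$. Hence $p\in\inf M$.

(ii) By (i), $a$ is comparable with some $p\in\inf M$, and $a<p$ is excluded because $p\notin A(M)$. This proves the first claim and gives $A(M)\subset A(\inf M)$. The opposite inclusion is part of Definition 2.1. □

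We now recall the scheme of [3]. Let $X,Z$ be Hausdorff spaces, with a base point $0\in Z$, and let $Y$ be a real linear topological space. Let $F$ on $X$ and $\phi$ on $X\times Z$ be set-valued maps into $R^m\cup\{+\infty\}$ with $\phi(x,0)=F(x)$. Assume that $F$ is proper, that is, $F(X)$ contains a finite point. The primal problem and its perturbation map are

$$(\mathrm P)\quad \inf_{x\in X}F(x),\qquad\qquad H(z)=\inf_{x\in X}\phi(x,z),$$

so that $\inf P=H(0)$. Throughout, the coupling function $\rho:Z\times Y\times R_+\to R^m$ satisfies

$(C_1)$ $\rho(0,y,r)=0$ for all $(y,r)\in Y\times R_+$.

The augmented Lagrangian, the dual map and the set of dual values are

$$L(x,y,r)=\inf_{z\in Z}\{\phi(x,z)-\rho(z,y,r)\},\qquad \psi(y,r)=\inf_{x\in X}L(x,y,r),\qquad D=\bigcup_{(y,r)}\psi(y,r).$$

For the dual problem $(\mathrm P^*)$ we write $\sup P^*=\sup D$ and $\max P^*=\max D$. We also put

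$$G(y,r)=\bigcup_{z\in Z}\big(H(z)-\rho(z,y,r)\big),\qquad S(y,r)=\bigcup_{x\in X,\ z\in Z}\big(\phi(x,z)-\rho(z,y,r)\big).$$

By $(C_1)$, we have $H(0)\subset G(y,r)$.

**Definition 2.2** ([3]). *For $\lambda\in H(0)$, write $(y,r)\in\partial_\rho H(0,\lambda)$ if $\lambda-\rho(0,y,r)\in\inf G(y,r)$. The map $H$ is abstract subdifferentiable at 0 if $\partial_\rho H(0,\lambda)\ne\emptyset$ for every $\lambda\in H(0)$.*

**Proposition 2.2.** *For all $(y,r)$, we have $\psi(y,r)=\inf S(y,r)=\inf G(y,r)$. Consequently, for $\lambda\in H(0)$,*

$$(y,r)\in\partial_\rho H(0,\lambda)\iff\lambda\in\psi(y,r)\iff\lambda\notin A(G(y,r)).\tag{2.1}$$

*Proof.* The operation $A$ commutes with unions and finite translations, and $A(\inf M)=A(M)$. Therefore

$$A\Big(\bigcup_{x\in X}L(x,y,r)\Big)=A(S(y,r))=A(G(y,r)),$$

so the three sets have the same infimum. Now (2.1) follows from $(C_1)$ and $\lambda\in G(y,r)$. □

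The rest of this section gives a sufficient condition for subdifferentiability and is not needed for Theorem 3.2. For fixed $(y,\bar r)$, put $\Delta_r(z)=\rho(z,y,\bar r)-\rho(z,y,r)$. The valley-at-zero condition of [3] is the following.

$(C_2)$ For every $(y,\bar r)$ and every neighborhood $V\ne Z$ of 0, the set $\inf_{z\notin V}\Delta_r(z)$ lies in $\operatorname{int}R^m_+$ for $r>\bar r$. It also tends to $+\infty$, in the sense that for each $u\in R^m$ it lies in $A(u)$ for all large $r$.

**Remark 2.3.** By Lemma 2.1(ii), each $\Delta_r(z)$ with $z\notin V$ equals or lies above a point of the set in $(C_2)$. Every $z\neq0$ lies outside some such $V$, and $\Delta_r(0)=0$. Hence $(C_1)$ and $(C_2)$ give

$$\Delta_r(z)\ge0\qquad\text{for all }z\in Z,\ r\ge\bar r,\tag{2.2}$$

and, for each neighborhood $V$ of 0 and each $u\in R^m$,

$$\Delta_r(z)>u\qquad\text{for all }z\notin V,\text{ once }r\text{ is large enough}.\tag{2.3}$$

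The next result contains Theorem 2.9 of [3].

**Theorem 2.4.** *Assume $(C_1)$ and $(C_2)$. Suppose that, for some $(\bar y,\bar r)$,*

*(a) $\psi(\bar y,\bar r)$ contains a point $c\in R^m$;*

*(b) $B(H(0))\cap\big(H(z)-\rho(z,\bar y,\bar r)\big)=\emptyset$ for all $z$ in a neighborhood $V$ of 0.*

*Then $\emptyset\ne H(0)\subset R^m$, and for each $\lambda\in H(0)$ there is $r_\lambda$ such that $(\bar y,r)\in\partial_\rho H(0,\lambda)$ for all $r\ge r_\lambda$. In particular, $H$ is abstract subdifferentiable at 0.*

*Proof.* The set $H(0)$ is nonempty by Lemma 2.1, and it omits $+\infty$ because $F$ is proper. It omits $-\infty$ because it is contained in $G(\bar y,\bar r)$, which has no point below $c$.

Fix $\lambda\in H(0)$ and form $\Delta_r$ from $(\bar y,\bar r)$. By (2.3), choose $r_\lambda\ge\bar r$ so that $\Delta_r(z)>\lambda-c$ for $z\notin V$ and $r\ge r_\lambda$. Suppose that $h\in H(z)$ and $h-\rho(z,\bar y,r)<\lambda$ for some $r\ge r_\lambda$. Then

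$$h-\rho(z,\bar y,\bar r)<\lambda-\Delta_r(z).$$

If $z\in V$, the right side is $\le\lambda$ by (2.2), contradicting (b). If $z\notin V$, it is $<c$, contradicting $c\in\inf G(\bar y,\bar r)$. Thus $\lambda\notin A(G(\bar y,r))$, and (2.1) applies. □

## 3 Duality and Exact Penalty Representation

We begin with weak duality ([3], Theorem 3.1). Only its first assertion is needed for strong duality, and we repeat the one-line reason there.

**Theorem 3.1** (Weak duality). *Under $(C_1)$, we have $H(0)\cap B(D)=\emptyset$ and $A(\inf P)\cap\sup P^*=\emptyset$.*

*Proof.* Since $H(0)\subset G(y,r)$, no point of $H(0)$ lies below a point of $\inf G(y,r)=\psi(y,r)$. This is the first assertion. If $\lambda\in H(0)$ and $\lambda<s\in\sup D$, then $\lambda\in B(s)\subset B(D)$, which contradicts it. □

The following is the main theorem together with its converse ([3], Theorems 3.2 and 3.3).

**Theorem 3.2** (Strong duality). *Assume $(C_1)$. If $H$ is abstract subdifferentiable at 0, then*

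$$H(0)=\max P^*=\sup P^*.$$

*Conversely, if $H(0)=\max P^*$, then $H$ is abstract subdifferentiable at 0.*

*Proof.* By (2.1), subdifferentiability at 0 means exactly that $H(0)\subset D$. This proves the converse.

Suppose that $H(0)\subset D$. Since $H(0)\subset G(y,r)$ and $\psi(y,r)=\inf G(y,r)$ for every $(y,r)$, no point of $H(0)$ lies below a point of $D$. Hence

$$H(0)\subset\max D\subset\sup D.$$

Take $s\in\sup D$. By Lemma 2.1(i), $s$ is comparable with some $\lambda\in H(0)\subset\sup D$. But two points $s_1<s_2$ cannot both lie in $\sup D$, since then $s_1\in B(s_2)\subset B(D)$. Therefore $s=\lambda\in H(0)$. □

**Remark 3.3.** Theorems 3.1 and 3.2 use neither properness nor any structure on $X$, $Z$ or the set of dual parameters. Their proofs also apply when $R^m$ is replaced by a real linear topological space ordered by a convex cone $K$ with nonempty interior and $0\notin\operatorname{int}K$. One takes any $e\in\operatorname{int}K$ in Lemma 2.1. The two sets of parameters $t$ remain open, because $\operatorname{int}K$ is open and $v+te\in\operatorname{int}K$ for every $v$ and all large $t$.

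Completeness of the real line was used once, to define $\tau$. The next example shows that this use cannot be removed.

**Example 1.** Take $m=1$ and read all definitions in $\mathbb Q\cup\{\pm\infty\}$. Let $X=\{x\in\mathbb Q\mid x>\sqrt2\}$, $Z=\{0,1\}$, $\phi(x,0)=\{x\}$, $\phi(x,1)=\{0\}$ and $\rho=0$. Then $H(0)=\emptyset$, so $H$ is vacuously abstract subdifferentiable at 0. However, $\psi(y,r)=\{0\}$ for all $(y,r)$, and so $\max P^*=\{0\}\ne H(0)$.

We turn to exact penalization. For a set-valued map $J$ on $X$, let $\operatorname{Argmin}J$ be the set of all $\bar x$ such that $J(\bar x)$ contains a finite point of $\inf_{x\in X}J(x)$.

**Definition 3.1** ([3]). *A point $\bar y\in Y$ supports an exact penalty representation for* (P) *if there is $r_0$ such that, for all $r\ge r_0$,*

$$H(0)\subset\psi(\bar y,r)\qquad\text{and}\qquad\operatorname{Argmin}F\subset\operatorname{Argmin}L(\cdot,\bar y,r).$$

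The following criterion contains Theorem 3.4 of [3]. It requires one parameter $r_0$ for all of $H(0)$, whereas $r_\lambda$ in Theorem 2.4 may depend on $\lambda$.

**Theorem 3.4.** *Assume $(C_1)$ and $(C_2)$. Then $\bar y$ supports an exact penalty representation for* (P) *if and only if there is $r_0$ such that $(\bar y,r_0)\in\partial_\rho H(0,\lambda)$ for all $\lambda\in H(0)$.*

*Proof.* Necessity follows from (2.1). For sufficiency, let $r\ge r_0$. By (2.2) with $\bar r=r_0$, we have $A(G(\bar y,r))\subset A(G(\bar y,r_0))$. So (2.1) yields $H(0)\subset\psi(\bar y,r)$.

Now let $v\in F(\bar x)\cap H(0)$ be finite. Then $v\in\psi(\bar y,r)=\inf S(\bar y,r)$, so no point of $S(\bar y,r)$ lies below $v$. By $(C_1)$, $v$ belongs to the subset

$$N=\bigcup_{z\in Z}\big(\phi(\bar x,z)-\rho(z,\bar y,r)\big)$$

of $S(\bar y,r)$. Hence $v\in\min N\subset L(\bar x,\bar y,r)$. Together with $v\in\psi(\bar y,r)$, this gives $\bar x\in\operatorname{Argmin}L(\cdot,\bar y,r)$. □

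## 4 Sub-optimal Path

In this section $\bar y$, $\bar r$ and $c$ are as in Theorem 2.4. We follow one optimal value at a time. Remark 4.2 shows that this covers the formulation in [3].

**Definition 4.1.** *Let $\lambda\in R^m$, let $I\subset[\bar r,+\infty)$ be unbounded, and let $\varepsilon_r\in\operatorname{int}R^m_+$ for $r\in I$. A family $\{(x_r,z_r)\}_{r\in I}$ is a sub-optimal path at level $\lambda$ if there are $h_r\in\phi(x_r,z_r)$ with*

$$h_r-\rho(z_r,\bar y,r)\le\lambda+\varepsilon_r.\tag{4.1}$$

We call $\phi$ *closed at* $(x,0)$ if $h\in\phi(x,0)$ whenever a net $(x_k,z_k,h_k)$ with $h_k\in\phi(x_k,z_k)$ converges to $(x,0,h)$ with $h\in R^m$.

**Theorem 4.1.** *Under the assumptions of Theorem 2.4, fix $\lambda\in H(0)$. Suppose that $\rho(\cdot,\bar y,\bar r)$ is continuous at 0 and that $\phi$ is closed at every $(x,0)$. Suppose also that there are a neighborhood $W$ of 0, a compact set $Q\subset X$ and vectors $b,\alpha\in R^m$ with $\lambda<\alpha$ such that, for all $z\in W$,*

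$$H(z)\subset(b+R^m_+)\cup\{+\infty\},\qquad\{x\mid h\le\alpha\text{ for some }h\in\phi(x,z)\}\subset Q.$$

*Then:*

*(i) A sub-optimal path at level $\lambda$ exists for every choice of $I$ and $\varepsilon_r$.*

*(ii) Along any such path with $\varepsilon_r\to0$, we have $z_r\to0$, and the cluster points of $\{x_r\}$ form a nonempty subset of $\operatorname{Argmin}F$.*

*Proof.* (i) Since $\lambda+\varepsilon_r\in A(\lambda)\subset A(F(X))$, inequality (4.1) can be met with $z_r=0$.

(ii) Rewrite (4.1) as

$$h_r-\rho(z_r,\bar y,\bar r)\le\lambda+\varepsilon_r-\Delta_r(z_r).\tag{4.2}$$

The left side belongs to $S(\bar y,\bar r)$, so it is not below $c$. Given a neighborhood $V'$ of 0, apply (2.3) with $u=\lambda+e-c$. For large $r$, the right side would be below $c$ if $z_r\notin V'$. Thus $z_r\to0$.

By (2.2) and (4.2),

$$h_r\le\lambda+\varepsilon_r+\rho(z_r,\bar y,\bar r),$$

and the right side tends to $\lambda<\alpha$. So eventually $z_r\in W$, $h_r<\alpha$ and $x_r\in Q$. For such $r$ we also have $h_r\ge b$, because $h_r$ equals or lies above a point of $H(z_r)$ by Lemma 2.1(ii).

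By compactness, $\{x_r\}$ has cluster points. For any such point $x_0$, some subnet of $(x_r,h_r)$ converges to a pair $(x_0,h)$ with $h\in R^m$ and $h\le\lambda$. Closedness gives $h\in F(x_0)$. A point of $F(X)$ below $h$ would lie below $\lambda$, which is impossible. Hence $h\in\min F(X)\subset H(0)$, and $x_0\in\operatorname{Argmin}F$. □

**Remark 4.2.** In [3], a path must satisfy (4.1) with every $q\in\psi(\bar y,r)\setminus\{-\infty\}$ in place of $\lambda$. Since $\lambda\in\psi(\bar y,r)$ for $r\ge r_\lambda$, a tail of such a path is a path at level $\lambda$.

Theorem 4.1 of [3] also assumes $H(0)\subset\alpha-\operatorname{int}R^m_+$, which together with the lower bound $b$ makes $H(0)$ bounded. But $H(0)\subset R^m$, so by the proof of Lemma 2.1 it meets every line parallel to $e$. The hypotheses of that theorem can therefore hold only when $m=1$. In that case $\psi(\bar y,r)=\{\lambda\}$ for $r\ge r_\lambda$, and the two notions of path agree for those $r$. Thus Theorem 4.1 above contains both parts of Theorem 4.1 of [3].
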